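# A Short Proof of Convergence for Federated Learning with Binary Global Model Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Ren, Zhao, Xiao and Skoglund stated a non-convex convergence bound for federated learning (FL) in which every aggregation either succeeds exactly or is discarded. Their bound is asserted with probability 99.74% for long training horizons. Its derivation uses two central limit theorems and three optimization lemmas, and drops lower-order terms. This note gives a short, self-contained proof that drops nothing. A single average, the mean squared gap between recoveries, controls all the communication randomness. A single induction along the trajectory of a randomly chosen client controls all the local training. The resulting bound is slightly smaller than the original and holds almost surely for all sufficiently large horizons.

## I. Introduction

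### A. Backgrounds

In secure cooperative gradient coding (SecCoGC) [1], clients hide their updates behind zero-sum noise and relay coded combinations over unreliable links. When enough combinations arrive, the noise cancels and the server obtains the exact average. Otherwise the clients keep training locally. The learning process is therefore local stochastic gradient descent (SGD) with random gaps between averaging steps.

The main convergence result, [1, Theorem 1], covers every algorithm of this kind. In the notation of Sections II and III, it bounds a weighted average of squared gradient norms by

$$
B_T\triangleq\frac{2G(\mathcal L(\Theta^0)-\mathcal L^\star)}{\|\boldsymbol a\|_1(1-P_O)\sqrt{KT}}+\frac{2\|\boldsymbol a\|_1(1+P_O)}{(1-P_O)^2}\sqrt{\frac KT}\,(\sigma^2+2\kappa^2) \tag{1}
$$

with probability 99.74%, once $T$ is large. A proof has to handle the drift of the local models during a gap, and the dependence between the gaps and the number of recoveries. The privacy results of [1] are independent of this theorem and are not revisited here.

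### B. Related Works

The **original derivation** [1] appears to be the only one for this theorem. It applies one central limit theorem (CLT) to the number of recoveries and another to a randomly stopped sum of squared gaps, and joins them by the $3\sigma$ rule. It then estimates the inner-product term, the second-moment term and the client drift in separate lemmas, importing the last from [2, Lemma 5].

Two of these steps cannot be reused as written. First, terms that enlarge the bound are discarded as non-dominant. Second, the drift bound [1, Lemma 2] lacks a noise term. For $\mathcal L_k(x)=x^2/2$, starting point $0$, noise variance $\sigma^2$ and one round of $\boldsymbol a=(1,1)$, its left side is $\eta^2\sigma^2$ and its right side is $0$.

**Analyses of federated averaging** commonly treat a round as a biased gradient step and insert a separate squared-drift lemma into a descent lemma [3], [4]. A recent example, with weaker assumptions and a fixed number of local steps, is [5]. The biased-step viewpoint used below comes from this literature, and the telescoping is the standard one for non-convex SGD [6]. Unsquared drift estimates have also been used, for example in continuous time [7] and for exact gradients [8]. The induction in Lemma 2 is an $L^2$ version of the classical a priori bound for Euler polygons.

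For **irregular communication times**, the closest result is due to Qin, Etesami and Uribe [9, Theorem 3], who allow unequal gaps under the same dissimilarity assumption. Their bound involves the cubes of the gaps and measures gradients at the virtual averages of the local iterates, so it does not directly give (1). Geometric gaps are studied under convexity-type assumptions in [10].

### C. Contributions

**(C1)** The joint fluctuation analysis of the gaps and the number of recoveries is removed. The strong law for the squared gaps supplies all that is needed, and the rest of the argument treats the gap sequence as fixed (Lemma 1).

**(C2)** The three optimization lemmas are replaced by one. A single root-mean-square estimate bounds the drift, the bias and the second moment of the global step (Lemma 2).

**(C3)** The bound (1) is proved as an exact inequality, with the same assumptions and learning rate, and with probability tending to one (Theorem 1).

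Table I compares the two arguments.

**Table I. Ingredients of the two proofs.**

| | Proof in [1] | This note |
|---|---|---|
| Limit theorems | Strong law, renewal CLT, CLT at a random index | Strong law, once |
| Moments of the gaps | First, second, fourth | Second |
| Optimization lemmas | Three, one imported | One, proved here |
| Discarded terms | Yes | None |
| Guarantee | About 99.74% | Almost surely, for all large $T$ |

## II. System Model and Preliminaries

### A. Federated Learning

There are $K$ clients with objectives $\mathcal L_k:\mathbb R^D\to\mathbb R$. The global objective is $\mathcal L=\frac1K\sum_k\mathcal L_k$, and the initial model $\Theta^0$ is fixed. In one training round, client $k$ takes the $I$ steps

$$
\Theta\leftarrow\Theta-\eta a_i\nabla\mathcal L_k(\Theta,\xi),\qquad i=1,\dots,I,
$$

each with a fresh sample $\xi$. The local solver $\boldsymbol a=(a_1,\dots,a_I)$ is an arbitrary nonzero vector with nonnegative entries, as in [4].

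### B. Binary Recovery Model

Recovery fails in each round with probability $P_O\in[0,1)$, independently across rounds and independently of the data samples. The $j$-th *block* consists of the $R_j$ rounds ending with the $j$-th successful recovery. All clients start this block at $\Theta^{j-1}$ and train for $R_j$ rounds. The mean of their resulting models is $\Theta^j$.

The gaps $R_j$ are thus i.i.d. geometric on $\{1,2,\dots\}$, with second moment

$$
\mu\triangleq\frac{1+P_O}{(1-P_O)^2}.
$$

Given an integer horizon $T\ge1$, training stops after

$$
T_s\triangleq\min\{n:R_1+\dots+R_n\ge T\}
$$

blocks. Throughout, $\Pr$ refers to the gaps, and $\mathbb E$ is taken with the gaps held fixed.

**Remark 1 (Conventions).** This is the model analyzed in [1]. The symbols $M$ and $\Delta\mathcal L$ in the statement of [1, Theorem 1] are read as $K$ and $\nabla\mathcal L$, as in its proof. That proof also assumes $a_i\ge0$, through the identity $\sum_i a_i=\|\boldsymbol a\|_1$. Some sign condition is necessary, since $\boldsymbol a=(-1)$ is gradient ascent.

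## III. Binary Convergence Analysis

### A. Statistics of the Recovery Gaps

Let $Q_n\triangleq\frac1n\sum_{j=1}^nR_j^2$. The strong law of large numbers [11] states that averages of i.i.d. integrable random variables converge almost surely to their mean. Hence $Q_n\to\mu$ almost surely. The proof of Theorem 1 uses no other probabilistic fact about the gaps.

**Lemma 1.** *Let $R_1,R_2,\dots$ be positive integers with $Q_n\to\mu<\infty$. Then*

$$
T/T_s\le\sqrt{Q_{T_s}}\quad\text{for every }T. \tag{2}
$$

*Moreover, $Q_{T_s}\to\mu$ and $\max_{j\le T_s}R_j/\sqrt T\to0$ as $T\to\infty$.*

*Proof.* By Cauchy–Schwarz, $T\le\sum_{j\le T_s}R_j\le T_s\sqrt{Q_{T_s}}$, which is (2). Every gap is finite, so $T_s\to\infty$ and $Q_{T_s}\to\mu$. Finally,

$$
R_n^2/n=Q_n-\tfrac{n-1}{n}Q_{n-1}\to0 .
$$

For each $\varepsilon>0$ there is therefore a constant $C$ with $R_n^2\le C+\varepsilon n$ for all $n$. Since $T_s\le T$, we get $\max_{j\le T_s}R_j^2/T\le C/T+\varepsilon$. ∎

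### B. Non-convex Convergence Analysis

The assumptions are those of [1], except that the third is needed only for uniform weights.

**Assumption 1 (Smoothness).** Each $\mathcal L_k$ is at least $\mathcal L^\star$ and has a $G$-Lipschitz gradient.

**Assumption 2 (Unbiasedness and bounded variance).** Given the past, the noise $\nabla\mathcal L_k(x,\xi)-\nabla\mathcal L_k(x)$ of a fresh sample has mean zero and second moment at most $\sigma^2$.

**Assumption 3 (Bounded dissimilarity).** For some $\beta\ge1$, $\kappa\ge0$ and all $x$,

$$
\frac1K\sum_{k=1}^K\|\nabla\mathcal L_k(x)\|^2\le\beta^2\|\nabla\mathcal L(x)\|^2+\kappa^2 .
$$

The next lemma shows that a short block acts like one SGD step whose step size is the sum of the local step sizes.

**Lemma 2.** *Let Assumptions 1–3 hold. Suppose all clients start at $x$ and take SGD steps of sizes $\eta_1,\dots,\eta_n\ge0$, whose sum $\gamma$ satisfies $\beta^2G\gamma\le\frac1{20}$. Then the mean $x^+$ of their final models satisfies*

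$$
11\gamma\|\nabla\mathcal L(x)\|^2\le12\big(\mathcal L(x)-\mathbb E\mathcal L(x^+)\big)+20G\gamma^2(\sigma^2+\kappa^2). \tag{3}
$$

*Proof.* Put

$$
g=\nabla\mathcal L(x),\qquad u=\sqrt{\beta^2\|g\|^2+\sigma^2+\kappa^2},\qquad w=\tfrac{20}{19}u .
$$

Choose a client $J$ uniformly and independently of the samples, and let $y_0=x,y_1,\dots,y_n$ be its iterates. In this proof $\mathbb E$ also averages over $J$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

Write the $i$-th stochastic gradient of client $J$ as $v_i+e_i$, where

$$
e_i=\nabla\mathcal L_J(y_{i-1})-\nabla\mathcal L_J(x).
$$

Then $v_i$ is $\nabla\mathcal L_J(x)$ plus the sampling noise, which has mean zero given $J$. Assumptions 2 and 3 give $\mathbb Ev_i=g$ and $\|v_i\|_{L^2}\le u$.

We claim that, for $i=1,\dots,n$,

$$
\|e_i\|_{L^2}\le G\gamma w\qquad\text{and}\qquad\|y_i-x\|_{L^2}\le\gamma w. \tag{4}
$$

Suppose (4) holds for all indices below $i$. The first bound follows from Assumption 1 and $\|y_{i-1}-x\|_{L^2}\le\gamma w$, which is trivial when $i=1$. For the second, the triangle inequality and $G\gamma\le\frac1{20}$ give

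$$
\|y_i-x\|_{L^2}\le\sum_{l\le i}\eta_l\|v_l+e_l\|_{L^2}\le\gamma\Big(u+\frac w{20}\Big)=\gamma w .
$$

This proves (4).

Since $x^+$ is the average of $y_n$ over $J$, we have $\mathbb E(x^+-x)=-\gamma g-\sum_i\eta_i\mathbb Ee_i$. By Jensen's inequality, also $\|x^+-x\|_{L^2}\le\gamma w$. Smoothness of $\mathcal L$ and (4) now yield

$$
\begin{aligned}
\mathbb E\mathcal L(x^+)-\mathcal L(x)
&\le\langle g,\mathbb E(x^+-x)\rangle+\tfrac G2\,\mathbb E\|x^+-x\|^2\\
&\le-\gamma\|g\|^2+G\gamma^2w\|g\|+\tfrac12G\gamma^2w^2\\
&\le-\gamma\|g\|^2+\tfrac53G\gamma^2u^2\\
&\le-\tfrac{11}{12}\gamma\|g\|^2+\tfrac53G\gamma^2(\sigma^2+\kappa^2).
\end{aligned}
$$

The third line uses $\|g\|\le w$ and $\frac32w^2=\frac{600}{361}u^2\le\frac53u^2$. The fourth uses $\beta^2G\gamma\le\frac1{20}$. Multiplying by 12 gives (3). ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\eta=\frac1G\sqrt{K/T}$. For almost every gap sequence there is a finite $T_0$ such that, for all $T\ge T_0$,*

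$$
\begin{aligned}
&\frac1{T_s}\sum_{j=1}^{T_s}\mathbb E\|\nabla\mathcal L(\Theta^{j-1})\|^2
\le\frac1{T_s}\sum_{j=1}^{T_s}R_j\,\mathbb E\|\nabla\mathcal L(\Theta^{j-1})\|^2\\
&\qquad\le\frac{\sqrt{2\mu}\,G(\mathcal L(\Theta^0)-\mathcal L^\star)}{\|\boldsymbol a\|_1\sqrt{KT}}+2\mu\|\boldsymbol a\|_1\sqrt{\frac KT}\,(\sigma^2+\kappa^2)\;\le\;B_T .
\end{aligned} \tag{5}
$$

*In particular, the probability of (5) tends to one. It is at least 99.74% for all $T$ above a deterministic threshold that depends only on $P_O$ and $\beta^2\|\boldsymbol a\|_1\sqrt K$.*

*Proof.* Sum (3) over the blocks and apply Lemma 1. Appendix A gives the computation. ∎

**Remark 2 (Role of the constants).** The usual step $\langle g,e\rangle\le\frac12\|g\|^2+\frac12\|e\|^2$ gives up half of the descent. The first term of the bound then becomes at least $2(\mathcal L(\Theta^0)-\mathcal L^\star)/(\eta\|\boldsymbol a\|_1T_s)$, which exceeds the first term of (1) whenever $T_s<(1-P_O)T$ and $\mathcal L(\Theta^0)>\mathcal L^\star$. Lemma 2 keeps $11/12$ of the descent. This margin is why the crude estimate (2) suffices.

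**Remark 3 (Role of communication).** Except for the final comparison with $B_T$, (5) holds for every gap sequence with $Q_n\to\mu<\infty$ that is independent of the samples. The gaps need not be geometric or mutually independent.

**Remark 4 (An explicit horizon).** Let $r=\sqrt{T/K}/(20\beta^2\|\boldsymbol a\|_1)$. For geometric gaps and $r\ge1$, the probability that (5) fails is at most

$$
\frac{1452}{(1-P_O)^2T}+TP_O^{\lfloor r\rfloor}. \tag{6}
$$

Appendix B proves this supplement, which Theorem 1 does not need.

## IV. Conclusion

The convergence theorem for FL with binary recovery follows from one descent inequality per block and one application of the strong law. The dependence between the gaps and the number of recoveries causes no difficulty, because a convergent sequence of averages also converges along the stopping index. The bound of [1] is thereby established with its stated constants and at any confidence level below one.

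## Appendix A. Proof of Theorem 1

### A. Summing over Blocks

Fix a gap sequence with $Q_n\to\mu$. By Lemma 1, there is a least $T_0$ such that, for all $T\ge T_0$,

$$
Q_{T_s}\le\tfrac{11}{10}\mu\qquad\text{and}\qquad\beta^2\|\boldsymbol a\|_1\sqrt{K/T}\,\max_{j\le T_s}R_j\le\tfrac1{20}. \tag{7}
$$

Take any $T$ satisfying (7). Block $j$ has total step size $\gamma_j=\eta\|\boldsymbol a\|_1R_j$, and $G\eta=\sqrt{K/T}$. So Lemma 2 applies to every block $j\le T_s$, conditionally on the earlier samples.

Take expectations in (3). They are finite by induction on $j$, because $\mathcal L\ge\mathcal L^\star$. Summing over $j\le T_s$ and dividing by $11\eta\|\boldsymbol a\|_1T_s$ gives

$$
\frac1{T_s}\sum_{j=1}^{T_s}R_j\,\mathbb E\|\nabla\mathcal L(\Theta^{j-1})\|^2
\le\frac{12\,T}{11\,T_s}\cdot\frac{G(\mathcal L(\Theta^0)-\mathcal L^\star)}{\|\boldsymbol a\|_1\sqrt{KT}}
+\frac{20\,Q_{T_s}}{11}\,\|\boldsymbol a\|_1\sqrt{\frac KT}\,(\sigma^2+\kappa^2).
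$$

By (2) and (7), the two coefficients satisfy

$$
\frac{12\,T}{11\,T_s}\le\sqrt{\tfrac{144}{110}\mu}\le\sqrt{2\mu}\le\frac2{1-P_O},
\qquad
\frac{20\,Q_{T_s}}{11}\le2\mu=\frac{2(1+P_O)}{(1-P_O)^2}.
$$

This proves the last two inequalities of (5). The first holds because $R_j\ge1$.

### B. The Probability Guarantee

By the strong law, $T_0$ is finite almost surely. Thus (5) holds with probability at least $\Pr(T_0\le T)$, which tends to one. By (7), the law of $T_0$ depends only on $P_O$ and $\beta^2\|\boldsymbol a\|_1\sqrt K$. ∎

## Appendix B. Proof of Remark 4

It suffices to bound the probability that (7) fails. Since $T_s\le T$, its second condition fails with probability at most $T\Pr(R_1>r)=TP_O^{\lfloor r\rfloor}$.

For the first condition, use Kolmogorov's inequality [11]: the partial sums $S_n$ of i.i.d. centered variables of variance $\nu$ satisfy $\Pr(\max_{n\le T}|S_n|\ge\lambda)\le T\nu/\lambda^2$. Apply it to $R_j^2-\mu$ with $\lambda=T\sqrt\mu/11$. The variance is at most the fourth moment of $R_1$, so

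$$
\nu\le\mu\,\frac{1+10P_O+P_O^2}{(1-P_O)^2}\le\frac{12\mu}{(1-P_O)^2}.
$$

Outside an event of probability at most $1452/((1-P_O)^2T)$, it follows from $T_s\le T$ and (2) that

$$
Q_{T_s}\le\mu+\frac{T\sqrt\mu}{11\,T_s}\le\mu+\frac{\sqrt{\mu Q_{T_s}}}{11}.
$$

Hence either $Q_{T_s}\le\mu$ or $Q_{T_s}\le\mu+Q_{T_s}/11$. In both cases $Q_{T_s}\le\frac{11}{10}\mu$, which proves (6). ∎
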